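\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}

\newcommand{\qed}{\hspace*{\fill} $\Box$}
\newcommand{\one}{\mathbf{1}}

\title{How to cut a cake with little envy in sublinear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the sublinear-time cake-cutting framework of Ito and Ueda, $r$ of the $n$ players receive their final portions before most players have been asked anything. The rest of the cake is divided later, and all but $\epsilon n$ ``victims'' must obtain value at least $1/n$. We ask whether the early players can leave without envying the others or being envied by them. We show that they can, up to any fixed factor $1+\eta$, and we determine the time needed up to logarithmic factors. Here time counts queries and intervals handed out. For $0<\epsilon\le\eta\le1$ and any $r\le\eta\sqrt{\epsilon n}/200$ designated players, our algorithm preassigns portions in $O_\eta((r^2/\epsilon)\log^2(2r/\epsilon))$-time and divides all the remaining cake with $\mathrm{poly}(n)$ queries. With probability at least $1-\eta/3$, everyone except at most $\epsilon n$ late players gets value at least $1/n$, no such player values another portion above $1+\eta$ times his/her own, and there is no envy at all among the late non-victims. Conversely, for any constant envy factor, sufficiently small $\epsilon$, $r\le\epsilon n$, and a sufficiently small constant failure probability, preassigning requires $\Omega(r^2/\epsilon)$-time. This holds even if the algorithm chooses the early players and may discard cake.
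\end{abstract}

\section{Introduction}

\subsection{Can a player leave early without causing envy?}

Ito and Ueda~\cite{IU} proposed dividing a cake among $n$ players in two parts.
\begin{itemize}
\item[(1)] The \textbf{preassigning part} gives final portions to $r$ \emph{early} players in $o(n)$-time.
\item[(2)] The \textbf{completion part} serves the other, \emph{late}, players with $\mathrm{poly}(n)$ queries. Up to $\epsilon n$ of them, the \emph{victims}, may be left unsatisfied.
\end{itemize}
The early players are either \emph{designated} in the input or \emph{undesignated}, that is, chosen by the algorithm. In~\cite{IU} a player is satisfied by any portion worth $1/n$. But a player who has to wait will also look at what the early players took, and an early player will later hear what the others received. It is therefore natural to ask whether preassignment is compatible with the absence of envy.

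There are obstacles on both sides. Suppose that each late player has all of his/her value on $n/2$ tiny intervals in private random positions, each worth $2/n$. A portion of length $1/n$, chosen without asking these players, will typically contain such an interval for a constant fraction of them. They are too many to be victims, so the completion part must give them about twice their fair share. It must do so without creating a portion that attracts an early player, who can no longer be compensated.

This paper gives the following answers.
\begin{itemize}
\item Envy can be kept within any fixed factor larger than 1 in $\tilde O(r^2/\epsilon)$-time, for designated players, as long as $r^2/\epsilon$ is at most a small constant times $n$.
\item For small $\epsilon$ and small failure probability, $\Omega(r^2/\epsilon)$-time is necessary in this range, for every constant factor and even for undesignated players.
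\end{itemize}

\subsection{Definition of the problem}

The cake is $C=[0,1]$, the set of players is $P$ with $|P|=n$, and the set of early players is $P_r$. Each $p\in P$ has a nonatomic Borel probability measure $\mu_p$ on $C$. The portions $C_p$ are finite unions of intervals and are disjoint apart from endpoints. Algorithms know $n$ and may be randomized. They use the two Robertson--Webb queries~\cite{RW}, which are answered honestly.
\begin{itemize}
\item $\mbox{\sc Eval}([a,b],p)$ returns $\mu_p([a,b])$.
\item $\mbox{\sc Cut}([a,b],p,\alpha)$ returns the least $x\in[a,b]$ with $\mu_p([a,x])=\alpha$, or reports that there is none.
\end{itemize}

The \emph{time} of the preassigning part is the number of its queries plus the number of intervals it hands out, in the worst case. If portions must end at points returned by cut queries, as in~\cite{EP11,WS}, the second term changes the count by at most a constant factor. Our algorithms obey that restriction, and our lower bound relies on counting the intervals. As is usual in this model, computation on the answers is free.

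\begin{df}
Let $c\ge1$. A player $p$ is \emph{$c$-content} if $\mu_p(C_p)\ge1/n$ and $\mu_p(C_u)\le c\,\mu_p(C_p)$ for all $u\in P$. Otherwise $p$ is a \emph{victim}. A run is \emph{$(c,\epsilon)$-successful} if there are at most $\epsilon n$ victims and none of them is early.
\end{df}

We say that $p$ \emph{envies} $u$ if $\mu_p(C_u)>\mu_p(C_p)$. The tolerance $c$ is multiplicative because a constant additive tolerance would exceed a whole fair share.

\subsection{Previous work}

The closest work is~\cite{IU}. With no condition on envy and with constant success probability, it serves $r\le\epsilon n/127$ undesignated players in $O(r/\epsilon)$-time. For $\epsilon\le1/e$ it serves $r\le\epsilon e^{\sqrt{\ln n}/7}$ designated players in $O((r^2/\epsilon)\log^3(r/\epsilon))$-time. It leaves lower bounds open, including whether any victim is needed. Giving value $1/n$ to all players takes $\Theta(n\log n)$ queries deterministically~\cite{EP11,EvP}, and $\Theta(n)$ expected queries by a recent result of Shah~\cite{Shah}.

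For envy-free division, the first bounded protocol is due to Aziz and Mackenzie~\cite{AM}. Polynomial bounds were obtained in 2026, first in expectation~\cite{MS,FH} and then deterministically by Aziz~\cite{Aziz}. Procaccia~\cite{Pro} proved an $\Omega(n^2)$ lower bound, which Farhadi and Hajiaghayi~\cite{FH} extended to randomized protocols. These results concern the cost of serving everybody. We know of no earlier result on envy when portions are fixed after $o(n)$ queries.

We borrow several ideas. Our lower bound hides narrow concentrations of value inside intervals of length about $1/n$, as does~\cite{FH}. To produce many victims, we make large groups of players compete for them. Sampling pieces between a player's own quantiles comes from Edmonds and Pruhs~\cite{EP06}. Markets with equal budgets are a classical way to avoid envy, both for cakes~\cite{Wel} and under constraints on bundles~\cite{HZ,EMZ}, and our existence proof is the standard one~\cite{AD}. We also use the shifting technique~\cite{HM} and backwards analysis~\cite{Sei}. The last step of our completion part calls two procedures of~\cite{Aziz}.

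\subsection{Our results}

We begin with the lower bound, which holds for undesignated players.

\begin{thm}\label{th:U}
Let $c\ge1$, $0<\epsilon\le2^{-18}c^{-2}$ and $1\le r\le\epsilon n$. Suppose that an algorithm preassigns portions to $r$ players of its own choice in time at most $2^{-28}c^{-4}r^2/\epsilon$. Then, on some instance, it fails to be $(c,\epsilon)$-successful with probability at least $\min\{1/2,\,2^{-18}c^{-2}r\}$. This holds even if the completion part knows all the measures and may discard cake.
\end{thm}

Ito and Ueda need only $O(r/\epsilon)$-time for undesignated players, so limiting envy costs an extra factor of order at least $r$. Taking $r=1$ and $\epsilon=1/n$ shows that victims are unavoidable when envy matters: for fixed $c$ and a small constant failure probability, serving one player with no victims takes $\Omega(n)$-time.

Our main result is a nearly matching algorithm for designated players.

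\begin{thm}\label{th:S}
Let $0<\epsilon\le\eta\le1$, and let $P_r$ be any set of $1\le r\le\eta\sqrt{\epsilon n}/200$ players. There is an algorithm that preassigns portions to $P_r$ in time
\[
K(\eta)\,\frac{r^2}{\epsilon}\log^2\frac{2r}{\epsilon},
\qquad\mbox{where } K(\eta)=(2/\eta)^{O(1/\eta^2)},
\]
and whose completion part makes $\mathrm{poly}(n)$ queries. With probability at least $1-\eta/3$, all of the following hold.
\begin{itemize}
\item[(a)] The whole cake is assigned, and the run is $(1+\eta,\epsilon)$-successful.
\item[(b)] No late non-victim envies a late player.
\item[(c)] If $\eta=\epsilon$, no late non-victim envies anybody.
\end{itemize}
\end{thm}

Fix $c>1$ and an allowed failure probability $0<\delta<2^{-18}c^{-2}$, and put $\eta=\min\{c-1,\delta\}$. For $\epsilon\le\eta$ and $r\le\eta\sqrt{\epsilon n}/200$, the two theorems show that the optimal time is $r^2/\epsilon$ up to a factor $O(\log^2(2r/\epsilon))$, whether or not the players are designated. For larger $r\le\epsilon n$, the lower bound is already $\Omega(n)$. In particular, for a small constant $\epsilon$, the number of players who can leave in sublinear time is $\sqrt n$ up to logarithmic factors. The designated algorithm of~\cite{IU} covers $n^{o(1)}$ players, although it has a smaller failure probability and a faster completion part.

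The constant $K(\eta)$ is large. A variant has polynomial dependence on all the parameters.

\begin{pr}\label{pr:poly}
Theorem~\ref{th:S} also holds with preassigning time $O(r^3\epsilon^{-2}\eta^{-12}\log^3(2r/\epsilon))$.
\end{pr}

\subsection{Organization}

Section~\ref{sc:U} proves Theorem~\ref{th:U}, and Section~\ref{sc:S} proves Theorem~\ref{th:S}. Section~\ref{sc:poly} derives Proposition~\ref{pr:poly} from the same analysis. Section~\ref{sc:sum} lists what remains open.

\section{Undesignated $r$ players}\label{sc:U}

\subsection{Instances for Theorem~\ref{th:U}}

About half of the players form groups with a common measure. A group has a few hidden spikes of value, far fewer than it has members. If an early portion contains one spike, every member needs a substantial part of a spike to be content, and there are not enough of them. A query reveals only a small neighborhood, and only for one group.

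Put
\[
N=\Big\lfloor\frac{n}{8c^2}\Big\rfloor,\qquad
h=\frac{rN}{n},\qquad
g=\Big\lfloor\frac{h}{2^{14}\epsilon}\Big\rfloor,\qquad
m=\Big\lfloor\frac{n}{2g}\Big\rfloor .
\]
Since $n\ge r/\epsilon\ge2^{18}c^2$, we have $r/(16c^2)\le h\le r/(8c^2)$. Hence $h/(2^{14}\epsilon)\ge r$ and $n/(2g)\ge2^{16}c^2$. Writing $q$ for the time bound in the theorem, we obtain
\begin{equation}\label{eq:par}
g\ge h,\qquad g\ge\frac{h}{2^{15}\epsilon},\qquad
m\ge8c,\qquad m\ge\frac{n}{4g},\qquad
q\le\frac{h^2}{2^{20}\epsilon}\le\frac{gh}{32}.
\end{equation}

Form $g$ disjoint groups of $m$ players. The other players, of whom there are at least $n/2$, are \emph{uniform}: they measure the cake by length. Divide $C$ into $N$ equal \emph{blocks}, and each block into $g$ equal \emph{slots}. Every group values every block at $1/N$. For each group and each block, independently, choose an \emph{entry} as follows.
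\begin{itemize}
\item With probability $1-1/(10g)$, the value is spread evenly over the block.
\item Otherwise it is spread evenly over one uniformly random slot of the block. This slot is a \emph{spike} of the group.
\end{itemize}
A given slot is thus a spike of a given group with probability $1/(10g^2)$. Spikes of different groups are counted separately.

\subsection{Proof of Theorem~\ref{th:U}}

Call a slot \emph{covered} if it lies in a single early portion. Call a group \emph{ruined} if it has at most $m/(4c)$ spikes and one of them is covered.

\begin{lm}\label{lm:ruin}
In a $(c,\epsilon)$-successful run, each ruined group contains at least $m/2$ victims.
\end{lm}

\noindent{\em Proof}:
At least $n/4$ uniform players are $c$-content, and one of them has a portion of length at most $4/n$. Therefore every portion has length at most $4c/n\le1/(2cN)$.

A member of a ruined group values some portion at $1/N$ or more. If this member is $c$-content, his/her own portion is worth at least $1/(cN)$. Blocks without a spike of the group contribute at most the length of that portion, so the spikes contribute at least $1/(2cN)$. The spikes of the group are worth at most $m/(4cN)$ in total. Hence at most $m/2$ members are $c$-content.
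\qed

\begin{lm}\label{lm:two}
Every query can be answered by adaptively revealing at most two entries.
\end{lm}

\noindent{\em Proof}:
A query to a uniform player needs none. For a group member $p$, let $F(x)=\mu_p([0,x])$. Since $F(i/N)=i/N$ for all $i$, the value $F(x)$ depends only on the entry of a block containing $x$. This handles {\sc Eval}. For $\mbox{\sc Cut}([a,b],p,\alpha)$ with $\alpha>0$, first find $F(a)$. If $F(a)+\alpha\le1$, the least $x$ with $F(x)=F(a)+\alpha$ lies in block number $\lceil N(F(a)+\alpha)\rceil$ and is determined by its entry. It remains only to compare $x$ with $b$.
\qed\\

\noindent{\em Proof of Theorem~\ref{th:U}}:
By averaging, it suffices to consider a deterministic algorithm on the random instance. Answer its queries as in Lemma~\ref{lm:two}. At most $2q\le gh/16$ entries are revealed, so the expected number of revealed spikes is at most $h/160$. With probability at least $39/40$, fewer than $h/4$ spikes are revealed.

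Fix a history of revealed entries with this property. It determines the early players and their portions. The unrevealed entries are still independent and have their original distribution. Let $S$ be the union of the early portions, and let $k$ be the number of slots that meet $S$ in positive length.

\begin{itemize}
\item[(i)] Suppose that $k\le gh/2$. Then $S$ has length at most $h/(2N)$. The sum of the early players' values for their own portions is at most this length plus $1/N$ for each spike among the $k$ slots. Success requires a sum of at least $r/n=h/N$. So it requires at least $h/2$ such spikes, more than $h/4$ of them unrevealed. The expected number of unrevealed spikes among the $k$ slots is at most $gk/(10g^2)\le h/20$. By Markov's inequality, the run fails with probability at least $4/5$.

\item[(ii)] Suppose that $k>gh/2$. The early portions consist of at most $q$ intervals, so all but at most $2q\le gh/16$ of the $k$ slots are covered. Call a group \emph{clean} if it has no revealed spike and at most $h/4$ revealed entries. Fewer than $h/4\le g/4$ groups violate the first condition, and fewer than $g/4$ violate the second. Thus at least $g/2$ groups are clean.

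Fix a clean group. Its unrevealed blocks contain at least $gh/2-gh/16-gh/4\ge gh/8$ covered slots. So it has a covered spike with probability at least
\[
1-e^{-h/(80g)}\ge\frac{h}{160g}.
\]
Condition on the position of its leftmost covered spike. Each other block then contains a spike of the group with probability at most $1/(10g)$. The expected number of other spikes is therefore at most $N/(10g)\le m/(20c)$. With probability at least $1/2$ there are at most $m/(8c)$ of them, and then the group is ruined, because $m\ge8c$.

The clean groups are thus ruined independently, each with probability at least $h/(320g)$. The expected number of ruined clean groups is at least $h/640$. By the Chernoff bound, more than $h/1280$ are ruined with probability at least $1-e^{-h/5120}$. In that case the run fails, since otherwise Lemma~\ref{lm:ruin} would give more than
\[
\frac{h}{1280}\cdot\frac m2\ \ge\ \frac{hn}{10240\,g}\ >\ \epsilon n
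\]
victims.
\end{itemize}

Finally, $h/5120\ge2^{-17}c^{-2}r$, and $1-e^{-x}\ge0.6\min\{1,x\}$ for $x\ge0$. The failure probability is therefore at least
$\frac{39}{40}\cdot0.6\min\{1,2^{-17}c^{-2}r\}\ge\min\{1/2,\,2^{-18}c^{-2}r\}$.
\qed

\section{Designated $r$ players}\label{sc:S}

\subsection{Algorithm for Theorem~\ref{th:S}}

The preassigning part selects a small random part $T$ of the cake. The early players and a sample of other players cut $T$ into small cells, and cells are dealt to the early players at random.

The completion part runs a market in which the late players have equal budgets and may buy only bundles that every early player values at about $1/n$. The market is run on the \emph{whole} cake, including what has already been given away. Its prices are therefore independent of the random choices of the first part. This lets us show that the early portions are unlikely to be much better than what a buyer can afford, although the first part never learns a price. Afterwards we replace each purchase by an equally good one that avoids the early portions.

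We use the parameters
\[
\theta=\frac{\eta}{40},\qquad
\beta=\frac{\epsilon}{5},\qquad
\Lambda=\frac{2}{\theta^3}\ln\frac{r}{\theta\beta},\qquad
M=r\Big\lceil\frac{n\Lambda}{r}\Big\rceil,
\]
\[
s=\Big\lceil\frac{8r\Lambda}{\theta\beta}\Big\rceil,\qquad
\kappa=\frac{\theta^3}{4},\qquad
L=\Big\lceil\frac{2}{\theta^2}\Big\rceil,\qquad
\rho_j=\frac{2r}{n}\,\kappa^{-2j}.
\]
The assumptions of the theorem give
\begin{equation}\label{eq:range}
\beta\le8\theta\le\frac15,\qquad
4r^2\le\theta^2\beta n,\qquad
n\Lambda\le M\le2n\Lambda .
\end{equation}
In particular $\beta n\ge4r$, $n\ge1/\theta\ge40$, and $M=\mathrm{poly}(n)$.

The \emph{$k$-marks} of a player $p$ are the points $\mbox{\sc Cut}(C,p,i/k)$ for $0\le i<k$. An interval with no such mark in its interior is worth at most $1/k$ to $p$. For $Q\subseteq P$, let ${\cal I}(Q,k)$ be the partition of $C$ into intervals by the $k$-marks of all members of $Q$. The following subroutine samples from this partition without constructing it.\\

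\noindent
\textbf{procedure} {\sc Pick}$(Q,k,\rho)$\\
\textbf{begin}\\
1 \hspace{1em} Select each pair $(p,i)\in Q\times\{0,\dots,k-1\}$ independently with probability $\rho$;\\
2 \hspace{1em} \textbf{for} each selected pair $(p,i)$ \textbf{do}\\
3 \hspace{2em} $z:=\mbox{\sc Cut}(C,p,i/k)$;\\
4 \hspace{2em} For each $u\in Q$, find the last $k$-mark $a_u\le z$ and the next $k$-mark $b_u$ (1 if none);\\
5 \hspace{2em} \textbf{if} $p$ is the first member of $Q$ with $a_p=z$ \textbf{then output} $[z,\min_u b_u]$;\\
6 \hspace{1em} \textbf{enddo}\\
\textbf{end.}\\

Line 4 takes one evaluation of $[0,z]$ and at most two cuts per player. Exactly one pair is responsible for each interval of ${\cal I}(Q,k)$. So each interval is output independently with probability $\rho$, and the expected number of queries is $O(|Q|^2k\rho)$.

We call the members of ${\cal I}(P_r,M/r)$ \emph{windows}. For the set $Q$ drawn below, we call the members of ${\cal I}(Q,M)$ \emph{cells}. Every window is a union of cells.\\

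\noindent
\textbf{procedure} {\sc Preassign}$(P,P_r,\epsilon,\eta)$\\
\textbf{begin}\\
1 \hspace{1em} Choose $j\in\{0,\dots,L-1\}$ uniformly; $\rho:=\min\{1,\rho_j\}$; $\sigma:=(1+3\theta)/(\rho n)$;\\
2 \hspace{1em} Let $T$ be the union of the windows output by {\sc Pick}$(P_r,M/r,\rho)$;\\
3 \hspace{1em} Draw $s$ players from $P$ independently and uniformly; let $Q$ consist of them and $P_r$;\\
4 \hspace{1em} Split $T$ into cells by finding the $M$-marks in $T$ of every member of $Q$;\\
5 \hspace{1em} Deal the cells of $T$ independently: a cell goes to each $p\in P_r$ with probability $\sigma$,\\
\hspace*{2.4em} and to nobody with probability $1-r\sigma$;\\
\textbf{end.}\\

Note that $r\sigma\le1$, since $\rho\ge2r/n$. Let $S$ be the union of the early portions. Conditionally on $j$ and on the draw in line 3, every cell $J$ satisfies
\begin{equation}\label{eq:cover}
\Pr[J\subseteq S]=\rho\,r\sigma=\frac{(1+3\theta)r}{n}\le\frac{4r}{3n}.
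\end{equation}

We now describe the market. Its goods are the \emph{crumbs}, the members of ${\cal A}={\cal I}(P,M)$. We have $M\le|{\cal A}|\le nM$, and every possible cell is a union of crumbs. A \emph{bundle} is a nonnegative vector $x\in\mathbb{R}^{\cal A}$, with value $\mu_u(x)=\sum_A\mu_u(A)x(A)$. A \emph{price vector} is a probability vector $\pi$ on ${\cal A}$, and the price of $x$ is $\pi(x)=\sum_A\pi(A)x(A)$. For a union $D$ of crumbs, $\one_D$ is its indicator bundle and $\pi(D)=\pi(\one_D)$. The set $B$ of \emph{buyers} consists of the first $\lfloor(1-\beta)n\rfloor$ late players.

\begin{df}
The \emph{menu} at prices $\pi$ is the polytope of all $x\in[0,|{\cal A}|]^{\cal A}$ such that
\[
\pi(x)\le\frac1n
\qquad\mbox{and}\qquad
\frac{1-2\theta}{n}\le\mu_p(x)\le\frac1n\quad\mbox{for all }p\in P_r .
\]
An \emph{equilibrium} consists of a price vector $\pi$ and bundles $x_u$ $(u\in B)$ such that each $x_u$ maximizes $\mu_u$ over the menu and $\sum_{u\in B}x_u\le(1-\beta)\one_C$.
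\end{df}

A bundle on the menu may ask for more of a crumb than exists. Only the bundles finally assigned have to respect the supply.

An equilibrium exists by Lemma~\ref{lm:eq} below. Fix one, and put $V_u=\mu_u(x_u)$. The maximizers of $\mu_u$ form a face of the menu. Write $x_u$ as a convex combination of the vertices of this face, and call this combination the \emph{lottery} of $u$. The equilibrium and the lotteries are chosen by a fixed rule from the numbers $\mu_u(A)$, without reference to the random choices of {\sc Preassign}. A vertex is \emph{spoiled} if it is positive on some crumb of $S$. Let $\ell_u$ be the total weight of the spoiled vertices in the lottery of $u$.\\

\noindent
\textbf{procedure} {\sc Complete}$(P,P_r,\epsilon,\eta)$\\
\textbf{begin}\\
1 \hspace{1em} Find the crumbs, all values $\mu_u(A)$, the equilibrium and the lotteries;\\
2 \hspace{1em} $B':=\{u\in B:\ \ell_u\le\theta$ and $\mu_u(C_p)\le(1+6\theta)V_u$ for all $p\in P_r\}$;\\
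3 \hspace{1em} \textbf{if} $|B'|<(1-2\beta)n$ \textbf{then output} ``Failed'' and \textbf{stop};\\
4 \hspace{1em} For $u\in B'$, let $x'_u$ be the mean of the lottery of $u$ conditioned on an unspoiled vertex;\\
5 \hspace{1em} $\lambda:=(1-\theta)/(1-\beta)$; \ $\bar x:=\sum_{u\in B'}x'_u/|B'|$;\\
6 \hspace{1em} For $u\in B'$, put $y_u:=\lambda(x'_u-\bar x)+\one_{C-S}/|B'|$;\\
7 \hspace{1em} Turn the bundles $y_u$ into a division of $C-S$ among $B'$ by Lemma~\ref{lm:round};\\
\textbf{end.}\\

Late players outside $B'$ receive nothing.

\subsection{Proof of Theorem~\ref{th:S}}

We use the following form of the Chernoff bound. Let $X$ be a sum of independent random variables with values in $[0,b]$. If $E[X]\le a$, then $X\ge(1+\theta)a$ has probability at most $e^{-\theta^2a/(3b)}$. If $E[X]\ge a$, the same bound holds for $X\le(1-\theta)a$. Our choice of $\Lambda$ gives
\begin{equation}\label{eq:tails}
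2r^2e^{-\theta^2\Lambda/3}\le\theta,\qquad
r\,e^{-2\theta^3\Lambda/3}\le\theta\beta .
\end{equation}

\begin{lm}\label{lm:eq}
An equilibrium exists.
\end{lm}

\noindent{\em Proof}:
The bundles that satisfy all conditions of the menu except the price condition form a compact convex set. It contains $\frac{1-2\theta}{n}\one_C$, whose price is strictly below $1/n$ for every $\pi$. Hence the menu is a continuous correspondence of $\pi$. By Berge's maximum theorem, the set $\Phi_u(\pi)$ of maximizers of $\mu_u$ on the menu has a closed graph. It is also nonempty and convex.

Map $(\pi,(x_u)_{u\in B})$ to the set of all $(\tilde\pi,(\tilde x_u)_{u\in B})$ such that $\tilde x_u\in\Phi_u(\pi)$ and the price vector $\tilde\pi$ maximizes $\tilde\pi(\sum_ux_u)$. Kakutani's theorem gives a fixed point. There, the largest coordinate of $\sum_ux_u$ equals $\pi(\sum_ux_u)\le|B|/n\le1-\beta$.
\qed\\

Call $T$ \emph{typical} if $\pi(T)\le(1+\theta)\rho$ and $|\mu_p(T)-\rho|\le\theta\rho$ for all $p\in P_r$. For a fixed $\rho$, the price of $T$ need not be concentrated, since many windows may have price close to $\rho$. This is why $\rho$ is chosen at random.

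\begin{lm}\label{lm:typ}
$T$ is typical with probability at least $1-4\theta$.
\end{lm}

\noindent{\em Proof}:
Let $m_j$ be the total price of the windows whose price lies in $(\kappa\rho_j,\rho_j/\kappa]$. These ranges are disjoint, so $\sum_jm_j\le1$.

Fix $j$. If $\rho=1$, then $T=C$ is typical. Otherwise $\rho=\rho_j$, and we divide the windows into three classes.
\begin{itemize}
\item At most $\kappa/\rho$ windows have price above $\rho/\kappa$. The probability that any of them is picked is at most $\kappa\le\theta$.
\item The windows of price at most $\kappa\rho$ contribute to $\pi(T)$ a sum with mean at most $\rho$ and variance at most $\kappa\rho^2$. By Chebyshev's inequality, it exceeds $(1+\theta/2)\rho$ with probability at most $4\kappa/\theta^2=\theta$.
\item The other windows contribute $\rho m_j$ in expectation. They contribute more than $\theta\rho/2$ with probability at most $2m_j/\theta$.
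\end{itemize}
An early player $p$ values each window at no more than $r/M\le\rho/\Lambda$, and $E[\mu_p(T)]=\rho$. By the Chernoff bound and (\ref{eq:tails}), the conditions on all the $\mu_p(T)$ hold except with probability $\theta$. Averaging over $j$ bounds the failure probability by $3\theta+2/(\theta L)\le4\theta$.
\qed\\

Extend $\pi$ to a measure on $C$ by spreading the price of each crumb evenly over it. Call the $M$-marks of this measure \emph{posts}. A cell is \emph{risky} for a player $u$ if its interior contains both a post and an $M$-mark of $u$.

\begin{lm}\label{lm:val}
Every buyer $u$ satisfies the following.
\begin{itemize}
\item[(i)] $V_u\ge1/n$.
\item[(ii)] If $T$ is typical, then $\mu_u(T)\le(1+\theta)\rho nV_u$.
\item[(iii)] If a cell $J$ is not risky for $u$, then $\mu_u(J)\le V_u/(2\theta\Lambda)$.
\end{itemize}
\end{lm}

\noindent{\em Proof}:
The bundle $\one_C/n$ is on the menu, which gives (i). If $T$ is typical, then $\one_T/((1+\theta)\rho n)$ is on the menu, because $(1-\theta)/(1+\theta)\ge1-2\theta$. This gives (ii).

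For (iii), if the interior of $J$ has no $M$-mark of $u$, then $\mu_u(J)\le1/M\le V_u/\Lambda$. Otherwise it has no post, so $\pi(J)\le1/M$. Also $\mu_p(J)\le1/M$ for all $p\in P_r$, since $P_r\subseteq Q$. Therefore
\[
\frac{1-2\theta}{n}\,\one_C+\frac{2\theta M}{n}\,\one_J
\]
is on the menu, and $V_u\ge2\theta\Lambda\,\mu_u(J)$.
\qed

\begin{lm}\label{lm:risk}
The expected number of players for whom $S$ contains a risky cell is at most $\theta\beta n$.
\end{lm}

\noindent{\em Proof}:
Fix a post $z$. For each player $u$, let $a_u$ be the last $M$-mark of $u$ that is at most $z$, and let $b_u$ be the next one (1 if none). Suppose that $z$ is interior to a cell that is risky for $u$. Then either $a_u>a_w$ for all $s$ drawn players $w$, or $b_u<b_w$ for all of them. If $u$ is a further independent uniform player, each of these events has probability at most $1/(s+1)$ by symmetry.

There are $M$ posts, and they do not depend on the draw. So the expected number of pairs $(u,J)$ with $J$ risky for $u$ is at most $2Mn/s$. By (\ref{eq:cover}), the expected number of these pairs with $J\subseteq S$ is at most $4Mr/s\le8n\Lambda r/s\le\theta\beta n$.
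\qed

\begin{lm}\label{lm:spoil}
The expected number of buyers with $\ell_u>\theta$ is at most $\theta\beta n$.
\end{lm}

\noindent{\em Proof}:
Apart from the bounds on single coordinates, the menu is defined by $r+1$ linear forms. Hence a vertex has at most $r+1$ coordinates strictly between $0$ and $|{\cal A}|$. Since $x_u\le\one_C$, a vertex drawn from the lottery of $u$ has any given coordinate equal to $|{\cal A}|$ with probability at most $1/|{\cal A}|$. Its expected number of positive coordinates is thus at most $r+2\le3r$.

The lottery does not depend on $S$, and by (\ref{eq:cover}) each crumb lies in $S$ with probability at most $4r/(3n)$. So $E[\ell_u]\le4r^2/n$. By Markov's inequality and (\ref{eq:range}), $\Pr[\ell_u>\theta]\le4r^2/(\theta n)\le\theta\beta$.
\qed\\

To turn bundles into portions we use the following result of Aziz. It combines his repair procedure~\cite[Lemma~3]{Aziz}, which removes the envy by adding parts of $R$, with his complete envy-free protocol~\cite[Theorem~1]{Aziz}, applied to what is left of $R$.

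\begin{lm}[Aziz]\label{lm:aziz}
Let $D_1,\dots,D_k,R$ be disjoint finite unions of intervals. Suppose that players $1,\dots,k$ satisfy $\mu_i(R)>0$ and $\mu_i(D_i)\ge\mu_i(D_j)-\mu_i(R)/(8k^2)$ for all $i,j$. Then one can partition $R$ into $Z_1,\dots,Z_k$ and give the sets $D_j\cup Z_j$ to these players, one each in some order, so that none of them envies another. The number of queries is polynomial in $k$ and in the number of given intervals.
\end{lm}

\begin{lm}\label{lm:round}
Let $D$ be a union of crumbs, and let $y_u$ $(u\in B')$ be bundles with sum $\one_D$. Suppose that $\mu_u(y_u)\ge1/n$ and $\mu_u(y_u)\ge\mu_u(y_w)$ for all $u,w\in B'$. With $\mathrm{poly}(n)$ queries, $D$ can be partitioned into portions $C_u$ $(u\in B')$ with no envy inside $B'$, such that for all $u\in B'$ and $p\in P$,
\[
\mu_u(C_u)\ge\mu_u(y_u)-\frac1{n^2},\qquad
\mu_p(C_u)\le\max_{w\in B'}\mu_p(y_w)+\frac1{n^2}.
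\]
\end{lm}

\noindent{\em Proof}:
Put $\tau=1/(2n^2)$ and $\xi=n^{-7}$. Split the crumbs of $D$ at the $n^{15}$-marks of all players, and let every player evaluate every part. Independently place each part of a crumb $A$ in a set $R$ with probability $\tau$, and in a set $D_w$ with probability $(1-\tau)y_w(A)$.

For any player, the squares of the values of the parts sum to at most $n^{-15}$. By Hoeffding's inequality, each number $\mu_p(D_w)$ or $\mu_p(R)$ is within $\xi$ of its mean except with probability $2e^{-2n}$. There are at most $n(n+1)$ such numbers, so in some outcome all of them are within $\xi$ of their means. Choose such an outcome; this needs no further queries.

Each $u\in B'$ now has $\mu_u(R)\ge\tau/n-\xi\ge1/(4n^3)$, and
\[
\mu_u(D_w)-\mu_u(D_u)\le2\xi\le\mu_u(R)/(8n^2).
\]
Apply Lemma~\ref{lm:aziz}. The set $D_u$ lies in the portion of some member of $B'$, whom $u$ does not envy. So $\mu_u(C_u)\ge\mu_u(D_u)\ge\mu_u(y_u)-\tau-\xi$. Also $C_u\subseteq D_w\cup R$ for some $w$, so $\mu_p(C_u)\le\mu_p(y_w)+\tau+2\xi$. Since $\tau+2\xi\le1/n^2$, the lemma follows.
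\qed\\

\noindent{\em Proof of Theorem~\ref{th:S}}:
We establish three facts.
\begin{itemize}
\item[(i)] With probability at least $1-11\theta$, we have $|B'|\ge(1-2\beta)n$ and
\begin{equation}\label{eq:early}
\frac1n\le\mu_p(C_{p'})\le\frac{1+6\theta}{n}\qquad\mbox{for all }p,p'\in P_r .
\end{equation}
\item[(ii)] Whenever the event in (i) occurs, (a), (b) and (c) hold.
\item[(iii)] The time bounds can be met at the cost of a further failure probability $\theta$.
\end{itemize}
They prove the theorem, since $12\theta\le\eta/3$.

\medskip\noindent
(i) Fix $j$, a typical $T$, and the draw in line 3 of {\sc Preassign}. Only the dealing of the cells is still random. We use the inequalities
\[
(1-\theta)^2(1+3\theta)\ge1,\qquad(1+\theta)^2(1+3\theta)\le1+6\theta .
\]
For $p,p'\in P_r$, the value $\mu_p(C_{p'})$ is a sum of independent terms, each at most $1/(n\Lambda)$. Its mean $\sigma\mu_p(T)$ lies between $(1-\theta)(1+3\theta)/n$ and $(1+\theta)(1+3\theta)/n$. By the Chernoff bound and (\ref{eq:tails}), condition (\ref{eq:early}) fails with probability at most $\theta$.

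For a buyer $u$ and $p\in P_r$, consider the value to $u$ of those cells of $C_p$ that are not risky for $u$. By Lemma~\ref{lm:val}, it is a sum of independent terms, each at most $V_u/(2\theta\Lambda)$, with mean at most $(1+\theta)(1+3\theta)V_u$. The probability that it exceeds $(1+6\theta)V_u$ for some $p$ is at most $re^{-2\theta^3\Lambda/3}\le\theta\beta$.

A buyer $u$ is outside $B'$ only if this last event occurs, or $S$ contains a cell risky for $u$, or $\ell_u>\theta$. Now remove the conditioning. Let $Y=|B-B'|$ if $T$ is typical, and $Y=0$ otherwise. With Lemmas~\ref{lm:risk} and~\ref{lm:spoil} we get $E[Y]\le3\theta\beta n$, and hence $\Pr[Y>\beta n/2]\le6\theta$. If $T$ is typical and $Y\le\beta n/2$, then
\[
|B'|\ge(1-\beta)n-1-\beta n/2\ge(1-2\beta)n .
\]
Together with Lemma~\ref{lm:typ}, the failure probabilities sum to at most $4\theta+\theta+6\theta=11\theta$.

\medskip\noindent
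(ii) For $u\in B'$, the bundle $x'_u$ is a convex combination of maximizers of $\mu_u$. So it is on the menu and $\mu_u(x'_u)=V_u$. It vanishes on $S$, and $x'_u\le x_u/(1-\theta)$. By the supply condition of the equilibrium,
\[
\lambda\sum_{u\in B'}x'_u\le\one_{C-S}.
\]
Thus $y_u\ge\lambda x'_u\ge0$, and the bundles $y_u$ sum to $\one_{C-S}$. For $u,w\in B'$ we have $\mu_u(y_u)-\mu_u(y_w)=\lambda(V_u-\mu_u(x'_w))\ge0$, since $x'_w$ is on the menu.

We claim that
\begin{equation}\label{eq:fair}
\mu_u(y_u)\ge\frac1n+\frac1{n^2}\qquad\mbox{for all }u\in B'.
\end{equation}
If $V_u\ge2/n$, this follows from $\mu_u(y_u)\ge\lambda V_u\ge(1-\theta)V_u$. Otherwise $\mu_u(S)\le r(1+6\theta)V_u\le3r/n$. Since $u$ likes $y_u$ best among the bundles, and $|B'|\le n-\beta n\le n-4r$, we get
\[
\mu_u(y_u)\ge\frac{\mu_u(C-S)}{|B'|}\ge\frac1n\cdot\frac{n-3r}{n-4r}\ge\frac1n+\frac1{n^2}.
\]
This proves (\ref{eq:fair}).

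Lemma~\ref{lm:round} therefore applies. It assigns all of $C-S$, leaves no envy inside $B'$, and gives every $u\in B'$ value at least $1/n$. Since $1/n^2\le\theta V_u$, it also gives
\[
\mu_u(C_u)\ge(\lambda-\theta)V_u\ge(1-2\theta)V_u .
\]
An early portion is worth at most $(1+6\theta)V_u$ to $u$, and $(1+6\theta)/(1-2\theta)\le1+\eta$. Hence every member of $B'$ is $(1+\eta)$-content. The late non-victims are exactly the members of $B'$, and (b) follows. If $\eta=\epsilon$, then $\beta=8\theta$ and $\lambda\ge1+7\theta$. In that case $\mu_u(C_u)\ge(1+6\theta)V_u$, which gives (c).

Now let $p$ be early. All the bundles $x'_u$ are on the menu, so $\mu_p(x'_u)-\mu_p(\bar x)\le2\theta/n$. Using $\lambda\le5/4$, $|B'|\ge(1-16\theta)n$ and $\theta\le1/40$, we obtain for every $u\in B'$
\[
\mu_p(C_u)\le\frac{5\theta}{2n}+\frac{1}{(1-16\theta)n}+\frac1{n^2}\le\frac{1+31\theta}{n}.
\]
Together with (\ref{eq:early}), this shows that $p$ is $(1+\eta)$-content. There are at most $n-|B'|\le2\beta n\le\epsilon n$ victims, so (a) holds.

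\medskip\noindent
(iii) Line 2 of {\sc Preassign} makes $O(rM\rho)$ queries and picks at most $M\rho$ windows, both in expectation. In line 4, the marks of $u$ in a window $W$ are found with two evaluations and at most $M\mu_u(W)+1$ cuts. As $E[\mu_u(T)]=\rho$, each member of $Q$ answers $O(M\rho)$ queries in expectation. The number of intervals handed out is at most the number of picked windows plus the number of marks found. Since $M\rho\le4r\Lambda\kappa^{-2L}$ for every $j$, the expected time is
\[
O\big(s\,r\Lambda\kappa^{-2L}\big)
=O\Big(\kappa^{-2L}\theta^{-7}\,\frac{r^2}{\epsilon}\log^2\frac{2r}{\epsilon}\Big).
\]
Here we used $\epsilon\le\eta$ to write $\Lambda=O(\theta^{-3}\log(2r/\epsilon))$. We abort the run if its time would exceed $1/\theta$ times this bound. This happens with probability at most $\theta$, and it gives the stated worst-case time.

Line 1 of {\sc Complete} makes $O(n^2M)=\mathrm{poly}(n)$ queries. The only other queries are those of Lemma~\ref{lm:round}.
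\qed

\section{Proof of Proposition~\ref{pr:poly}}\label{sc:poly}

\noindent{\em Proof of Proposition~\ref{pr:poly}}:
We dispense with the windows. Set $\rho=1$, $T=C$ and $\sigma=(1+3\theta)/n$, and draw $Q$ as before. Call {\sc Pick}$(Q,M,r\sigma)$, and give each cell that it outputs to an independent uniformly random early player.

The resulting portions have the distribution prescribed by line 5 of {\sc Preassign}. Equation (\ref{eq:cover}) still holds and $T$ is always typical, so facts (i) and (ii) above are unchanged. The expected time is
\[
O(s^2Mr/n)=O\big(r^3\Lambda^3\theta^{-2}\beta^{-2}\big).
\]
Aborting at $1/\theta$ times this bound gives $O(r^3\epsilon^{-2}\eta^{-12}\log^3(2r/\epsilon))$.
\qed

\section{Summary}\label{sc:sum}

We added a condition on envy to the framework of Ito and Ueda. For every fixed tolerance $c>1$, small constant failure probability, small $\epsilon$, and $r$ up to a small constant times $\sqrt{\epsilon n}$, serving $r$ players early takes $r^2/\epsilon$ time up to logarithmic factors. The freedom to choose the early players saves at most those factors.

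Three questions remain. First, Theorem~\ref{th:U} covers $c=1$, but our algorithms always leave the early players a positive tolerance. We do not know whether $\mathrm{poly}(r/\epsilon)$-time suffices when they too must be exactly free of envy. Second, it would be good to combine the bound $\tilde O(r^2/\epsilon)$ with a polynomial dependence on $1/\eta$. Third, our completion part makes polynomially many queries but computes a market equilibrium, and we have not bounded its number of arithmetic operations by a polynomial.

\end{document}
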